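# A short convergence proof for an improved adaptive trust-region algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper gives a short, self-contained proof of the global convergence theorem stated by Kamandi, Amini and Ahookhosh for their adaptive trust-region method with the modified BFGS update. If the objective is continuously differentiable and bounded below, and the generated matrices are bounded, then the method stops at a stationary point or its gradients tend to zero. Neither Lipschitz nor uniform continuity of the gradient is assumed. The main observation is that the secant equation makes the objective value, minus a fixed multiple of the squared gradient norm, nonincreasing along the iterates. The proof also closes a gap in the original argument. An example shows that the theorem fails if the update is replaced by an arbitrary bounded sequence of positive definite matrices.

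**Keywords** Unconstrained optimization · Trust-region method · Secant equation · Global convergence

## 1 Introduction

Consider the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ is continuously differentiable. At an iterate $x_k$, write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$. Given a symmetric matrix $B_k$ and a radius $\delta>0$, a trust-region method takes as its trial step a solution $d$ of

$$\min_{\|d\|\le\delta}\ m_k(d):=f_k+g_k^Td+\tfrac12 d^TB_kd, \tag{2}$$

where the norm is Euclidean. We denote the predicted reduction $m_k(0)-m_k(d)$ by $P_k(\delta)$. For a fixed $\mu\in(0,1)$, the step and its radius are *accepted* if

$$f_k-f(x_k+d)\ge\mu P_k(\delta), \tag{3}$$

and are *rejected* otherwise.

Adaptive methods compute the first trial radius from the current model. Zhang et al. [13] and Shi and Guo [11] proposed rules of this kind. Kamandi, Amini and Ahookhosh [4] refined the rule of [11] and combined it with the modified BFGS update of Li and Fukushima [5]. Their main result [4, Theorem 1] asserts that $\|g_k\|\to0$ on every infinite run, provided that $f$ is bounded below and the matrices $B_k$ are bounded. They derive it from five lemmas. The proof of the last lemma has a gap, described in Sect. 2.

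The standard route to such a result has two stages. The first, which goes back to Powell [8] (see also Moré [6]), gives $\liminf\|g_k\|=0$. The second, due to Thomas [12], obtains the full limit by studying stretches of iterations over which $\|g_k\|$ falls from one threshold to another. Textbook accounts are [2, Sect. 6.4] and [7, Theorems 4.5 and 4.6]. Rieussec and Bastin [9] recently treated a wide class of radius rules in this way. For radii proportional to $\|g_k\|$ there is a more concise route, which bounds the decrease of $f$ below by a multiple of $\|g_k\|^2$; see Curtis et al. [3] and [10, Corollary 3.3].

Thomas's argument needs a uniformly continuous gradient, and the concise route needs a Lipschitz one. Neither property follows from the assumptions of [4], even for $f\in C^\infty$, because the level set may be unbounded. We know of no earlier complete proof under those assumptions alone.

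**Content** We prove the theorem of [4] under its original assumptions. If $\|B_k\|\le M$ for all $k$, we show in a few lines that

$$f_k-\frac{\mu}{2M}\|g_k\|^2$$

is nonincreasing. Hence $\|g_k\|$ has a limit, and the two-threshold argument is not needed. We have not seen this use of the secant equation elsewhere. The other ingredients are classical, and we prove them in full. They are the Cauchy decrease estimate, Powell's observation that summable radii make the iterates converge, and the mean value argument familiar from the Armijo rule [1, Proposition 1.2.1].

Section 2 recalls the algorithm and proves the theorem. Section 3 gives an example, not needed for the proof, which shows that the matrix update cannot be ignored. Section 4 concludes.

## 2 The algorithm and convergence analysis

Two features of the analysis in [4] motivate a different proof.

- The model decrease is estimated along an auxiliary direction $q_k$, in three cases. A single comparison along $-g_k$ is enough.
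- The proof of [4, Lemma 5] finds that the number of rejected trials tends to infinity along a subsequence, and takes this to contradict the finiteness of each inner cycle. But a sequence of finite numbers can be unbounded. Section 3 shows that this step cannot be repaired using only positive definiteness and boundedness of $B_k$.

We first recall the method. Let $d_k$ and $\delta_k$ be the accepted step and radius at iteration $k$. Fix $\tau\in(0,1)$, $\gamma>1$ and $\bar\delta>0$. Put $q_k=d_{k-1}$ if $k\ge1$ and $-g_k^Td_{k-1}>\tau\|g_k\|\|d_{k-1}\|$, and put $q_k=-g_k$ otherwise. With $\delta_{-1}:=0$, the first trial radius is

$$\Delta_k:=\min\left\{\bar\delta,\ \max\left\{-\frac{g_k^Tq_k}{q_k^TB_kq_k}\|q_k\|,\ \gamma\delta_{k-1}\right\}\right\}. \tag{4}$$

The matrices are updated by

$$B_{k+1}=B_k-\frac{B_kd_kd_k^TB_k}{d_k^TB_kd_k}+\frac{y_k^*(y_k^*)^T}{d_k^Ty_k^*}, \tag{5}$$

where

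$$y_k=g_{k+1}-g_k,\qquad y_k^*=y_k+t_kd_k,\qquad t_k=\bar C\|g_k\|^{-\omega}+\max\left\{-\frac{d_k^Ty_k}{\|d_k\|^2},0\right\}.$$

Here $\bar C>0$. The exponent $\omega$ is positive in [4], but we allow any real $\omega$ (see Remark 2).

> **Algorithm 1** (IATR [4])
>
> **Input:** $x_0\in\mathbb R^n$, a symmetric positive definite $B_0$, $c\in(0,1)$, and the parameters above.
>
> For $k=0,1,2,\dots$:
>
> 1. If $g_k=0$, stop.
> 2. *(Inner cycle)* Solve (2) for $\delta=\Delta_k,\ c\Delta_k,\ c^2\Delta_k,\dots$ until (3) holds. Call the accepted radius $\delta_k$ and the accepted step $d_k$.
> 3. Set $x_{k+1}=x_k+d_k$ and compute $B_{k+1}$ from (5).

As usual, (5) preserves positive definiteness. Indeed, its first two terms form a positive semidefinite matrix with kernel spanned by $d_k$, by the Cauchy–Schwarz inequality, and the choice of $t_k$ gives $d_k^Ty_k^*>0$. Beyond this, we use (4) and (5) only through their immediate consequences

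$$0<\Delta_k\le\bar\delta,\qquad \Delta_k\ge\delta_{k-1}, \tag{6}$$

and the secant equation $B_{k+1}d_k=y_k^*$, which we write as

$$g_{k+1}=(g_k-t_kd_k)+B_{k+1}d_k,\qquad t_k\ge0. \tag{7}$$

The assumptions are those of [4].

**(H1)** The function $f$ is continuously differentiable, and it is bounded below on $\{x: f(x)\le f(x_0)\}$.

**(H2)** There is $M>0$ such that $\|B_k\|\le M$ for all $k$.

Let $g_k\neq0$ and let $d$ solve (2). Comparing $d$ with the feasible point $-ag_k/\|g_k\|$ gives

$$P_k(\delta)\ge a\left(\|g_k\|-\tfrac12Ma\right)\qquad\text{for all } a\in[0,\delta]. \tag{8}$$

In particular, $P_k(\delta)>0$ and $d\ne0$. Since $B_k$ is positive definite, we also have

$$-g_k^Td\ge P_k(\delta)>0. \tag{9}$$

The first lemma says that a radius is rejected only if the gradient varies by a definite amount within the region.

**Lemma 1** *Suppose that (H1) and (H2) hold, and let $\eta>0$. There is $\kappa>0$, independent of $k$, such that $P_k(\delta)\ge\kappa\delta$ whenever $\|g_k\|\ge\eta$ and $0<\delta\le\bar\delta$. If such a radius $\delta$ is rejected, then some point $z$ satisfies*

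$$\|z-x_k\|\le\delta,\qquad\|\nabla f(z)-g_k\|>(1-\mu)\kappa. \tag{10}$$

*Proof* Let $\theta=\min\{1,\eta/(M\bar\delta)\}$. Taking $a=\theta\delta$ in (8) gives the first claim with $\kappa=\theta\eta/2$.

If the trial step $d$ is rejected, the mean value theorem gives $z\in[x_k,x_k+d]$ with

$$\nabla f(z)^Td=f(x_k+d)-f_k>-\mu P_k(\delta).$$

Adding (9) yields $(\nabla f(z)-g_k)^Td>(1-\mu)P_k(\delta)\ge(1-\mu)\kappa\delta$. As $\|d\|\le\delta$, (10) follows. □

For fixed $k$ and $\eta=\|g_k\|$, continuity of $\nabla f$ at $x_k$ rules out (10) when $\delta$ is small. Thus every inner cycle is finite.

The second lemma is the key step. It says that any decrease of the gradient norm is paid for by a decrease of $f$.

**Lemma 2** *Suppose that (H1) and (H2) hold. Then every step of Algorithm 1 satisfies*

$$f_k-f_{k+1}\ge\frac{\mu}{2M}\left(\|g_k\|^2-\|g_{k+1}\|^2\right). \tag{11}$$

*Proof* Since $g_k^Td_k<0$ and $t_k\ge0$, we have $\|g_k-t_kd_k\|\ge\|g_k\|$. So (7) gives $\|g_{k+1}\|\ge\|g_k\|-M\delta_k$, that is,

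$$a:=\frac{\|g_k\|-\|g_{k+1}\|}{M}\le\delta_k.$$

If $a<0$, then (11) holds because $f_k>f_{k+1}$. Otherwise (3) and (8) give

$$f_k-f_{k+1}\ge\mu a\left(\|g_k\|-\tfrac12Ma\right)=\frac{\mu}{2M}\left(\|g_k\|^2-\|g_{k+1}\|^2\right).\qquad\square$$

**Theorem 1** *Suppose that (H1) and (H2) hold. Then Algorithm 1 either stops at a stationary point of (1) or generates an infinite sequence with*

$$\lim_{k\to\infty}\|g_k\|=0.$$

*Proof* Suppose that the algorithm does not stop. The sequence $f_k$ decreases, so it converges by (H1). By Lemma 2, $f_k-\frac{\mu}{2M}\|g_k\|^2$ is nonincreasing. Hence $\|g_k\|$ has a limit in $[0,\infty]$.

Assume that this limit is not zero. Then $\eta:=\inf_k\|g_k\|>0$, and (3) and Lemma 1 give $f_k-f_{k+1}\ge\mu\kappa\delta_k$. Thus $\sum_k\delta_k<\infty$, so $\delta_k\to0$ and $x_k$ converges to some point $x^*$.

Since $\delta_k\to0$, we have $\delta_k<\delta_{k-1}\le\Delta_k$ for infinitely many $k$. For each such $k$, the radius $\delta_k/c$ was tried and rejected, so Lemma 1 gives a point $z_k$ with

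$$\|z_k-x_k\|\le\delta_k/c,\qquad\|\nabla f(z_k)-\nabla f(x_k)\|>(1-\mu)\kappa.$$

Along these indices both $z_k$ and $x_k$ tend to $x^*$. This contradicts the continuity of $\nabla f$ at $x^*$. □

The following remarks cover the variants of the method that appear in [4].

**Remark 1** Step 2 follows formula (10) of [4]. The pseudocode there instead multiplies the *current* radius by $c^p$ at trial $p=0,1,\dots$. The proof covers this version too, since it needs only that the last rejected radius $\delta_k'$ tends to zero. If trial $p\ge1$ is accepted, then $\delta_k=c^p\delta_k'$ and $\delta_k'\le c^{p-1}\bar\delta$. Hence $(\delta_k')^2\le\bar\delta\,\delta_k/c\to0$.

The pseudocode also stops once $\|g_k\|<\varepsilon$, for a given $\varepsilon>0$. With that test, Theorem 1 gives finite termination under (H1) and (H2).

**Remark 2** For $\omega>0$, as printed in [4], (H2) is very restrictive. At every step,

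$$M\ge \frac{d_k^TB_{k+1}d_k}{\|d_k\|^2}\ge\bar C\|g_k\|^{-\omega}.$$

So the nonzero gradients stay away from zero, and Theorem 1 then says that the run is finite. The sign may be a misprint, since the correction in [5] uses a positive power of $\|g_k\|$. Our proof makes no use of this degeneracy and holds for either sign.

**Remark 3** Suppose that (2) is solved inexactly, by feasible steps that attain a fixed fraction $\beta\in(0,1]$ of the best feasible model reduction along $-g_k$. Let $P_k(\delta)$ be the reduction attained. Then the right-hand sides of (8) and (11), and the constant $\kappa$, are multiplied by $\beta$, and nothing else changes. This covers the Steihaug–Toint steps used in the experiments of [4].

## 3 An example

We show that Theorem 1 becomes false if (5) is replaced by $B_k\equiv I$, even for $f\in C^\infty$. Take $n=1$, $c=\mu=\frac12$, $\bar\delta=1$ and $x_0=2$. Then (4) gives $\min\{1,|g_k|\}\le\Delta_k\le1$.

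For integers $j\ge2$, put $a_j=2^{-j}$. By joining constant pieces smoothly, choose a $C^\infty$ function $h:\mathbb R\to(0,1]$ such that, for every $j\geq 2$,

- $h=1$ on $[j,\ j+a_j/2]$;
- $h=a_j$ on $[j+a_j,\ j+1-a_j]$;
- $h\ge a_j$ on $[j,\ j+1]$.

Since $\int_j^{j+1}h\le3a_j$, the function

$$f(x)=\int_x^\infty h(u)\,du$$

is finite, positive and smooth, with $f'=-h$. Thus (H1) and (H2) hold.

Suppose that $x_k=j$. Then $g_k=-1$ and $\Delta_k=1$, so the trial steps are $1,\frac12,\frac14,\dots$. The step $a_j$ passes (3), because its actual reduction is at least $a_j/2$ and its predicted reduction is at most $a_j$. Hence this step or an earlier one is accepted, and $x_{k+1}=j+ia_j$ for some integer $1\le i\le2^j$.

Suppose next that $x_k=j+ia_j$ with $1\le i<2^j$. Then $g_k=-a_j$ and $\Delta_k\ge a_j$, so the first trial step is $a_j$. Its actual reduction is at least $a_j^2$ and its predicted reduction is $a_j^2/2$, so it is accepted.

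The iterates therefore visit every integer $j\ge2$, and $|g_k|=1$ infinitely often. Consequently, no argument that uses only positive definiteness and boundedness of the matrices can prove Theorem 1. This applies to the argument in [4] and to both standard routes described in Sect. 1.

## 4 Concluding remarks

Under (H1) and (H2), the convergence theorem of Kamandi, Amini and Ahookhosh follows from the single model estimate (8), used twice. Combined with the secant equation, it shows that the gradient norms have a limit. Combined with the mean value theorem, it shows that the limit is zero. The proof needs no case analysis of the adaptive radius, no quantitative angle condition on $q_k$, and no two-threshold argument. The secant equation and (H2) take the place of the usual uniform continuity of the gradient.
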